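# Joint Multi-User DNN Partitioning and Allocation of Any Number of Divisible Resources: A (4+ε)-Approximation for Single-Resource Stages with Sublinear Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative edge intelligence, user equipments (UEs) partition their deep neural networks (DNNs) and compete for servers and links. Tang *et al.* minimized the maximum latency when one resource is shared, and left the joint allocation of computing, communication and energy open. We study this problem with any number of divisible resources, allocated in static shares. Each UE chooses a sequence of stages that use disjoint resources. It has an energy budget, and energy costs do not depend on the shares.

When every stage uses at most one shared resource and speeds up at most linearly with its share, we give a $(4+\epsilon)$-approximation in expected polynomial time. The ratio is independent of the numbers of UEs, resources and stages. Every constant ratio below 2 is NP-hard, and the relaxation we round has gap at least 3.146.

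More generally, suppose that a stage uses at most $w$ resources and that dividing its shares by $z$ multiplies its latency by at most $z^\alpha$. For fixed $\alpha$ and $w$, we give an approximation algorithm and an NP-hardness bound, both of the form $(\Theta(p/\ln(1+p)))^\alpha$ with $p=\alpha+\ln w$.

## I. Introduction

DNN inference is often too expensive for a mobile device. DNN partitioning [2] runs the first layers locally and sends an intermediate result to a server. In a larger network, one inference may pass through an access link, an edge server, backhaul links and further servers. For a single DNN, such a deployment can be found by a shortest-path computation [3]. With many users, every one of these resources must also be divided.

Tang *et al.* [1] formulated the multi-user problem with a min-max latency objective and solved it exactly for one shared resource. Their algorithm repeatedly moves a unit of computing power to the slowest UE, and it only needs speed to increase with the allocation. They identified the joint allocation of computing, communication and energy as the harder next problem.

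Earlier work on several resources is mainly of three kinds.

1) Multi-server offloading has been treated by decomposition and iterative optimization [4], [5], without a worst-case ratio for the maximum latency.

2) Constant ratios are known for *total* cost, both in edge computing [6] and for polynomial congestion costs [7], [8]. These do not bound the latency of the slowest user.

3) For the *maximum* latency, the case of one stage per UE with linear speedup is makespan minimization on unrelated machines, which has a 2-approximation [9]. With many stages and $d$ resources, randomized rounding overloads a resource by a factor $O(\log d/\log\log d)$ [10]; see [11] for an application at the edge. Rounding for sparse columns [12], [13] instead loses a factor that grows with the number of resources one UE uses.

A related max-min problem, the restricted submodular Santa Claus problem, had an $O(\log\log n)$-approximation [14] and now has a constant one [15]. There a player can give up a constant fraction of its resources. Here every stage must run, and one starved stage can make the latency arbitrarily large.

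*We know of no earlier ratio for min-max latency that is independent of both the number of resources and the number of stages.* Our contributions are the following. All concern the model of Section II, with divisible static shares, disjoint resources along a plan, and share-independent energy costs.

**A constant ratio.** For single-resource stages with at most linear speedup, we give a $(4+\epsilon)$-approximation in expected polynomial time (Theorems 1 and 2). It chooses partition points, servers, routes and shares, and violates no capacity or energy budget. The main step is to control the spectral radius of a Gram matrix, instead of the load of each resource.

**General speedups and stages.** For fixed speedup exponent $\alpha$ and stage width $w$, we obtain the ratio $(O(p/\ln(1+p)))^\alpha$, where $p=\alpha+\ln w$ (Theorem 3).

**Limits.** Improving that ratio by more than an absolute constant in the base is NP-hard (Theorem 5). In particular, monotone speedup, which suffices for one resource, gives no constant ratio for many unless P = NP. For $\alpha=w=1$ we prove hardness below 2 and a relaxation gap of at least 3.146 (Theorem 6). We do not determine the best constant between 2 and 4.

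Several of our tools have precedents. After our reduction to vectors, the theorem of Marcus, Spielman and Srivastava [16] shows that a selection of bounded spectral radius exists. Polynomial-time algorithms for its signing form appeared recently [17], [18]. Our rounding relies on nonnegativity and is proved directly. Acceptance by a determinant ratio is also used in [18], and our eviction rule is related to Wilson's cycle popping [19]. The termination argument follows the algorithmic local lemma [20], [21] and Rosenfeld's counting method [22]. The hardness proof adapts Feige's partition systems [23], as [8] does for total cost.

Section II gives the model. Section III presents and analyzes the algorithms. Section IV gives the lower bounds, and Section V concludes. Longer proofs are in the appendices.

## II. System Model and Problem Formulation

A set $\mathcal N$ of $n$ UEs shares a set $\mathcal R$ of $d$ resources, such as processors and links. Each resource is divisible and has capacity 1 after normalization. As in [1], a UE keeps its shares throughout its inference. Discrete resource units are treated in Section III-F.

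**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $s_i$ | plan of UE $i$ |
| $f_{ir}$ | share of resource $r$ held by UE $i$ |
| $R_e,\ t_e,\ E_e$ | resources, latency function and energy of stage $e$ |
| $w$ | bound on the number of resources of one stage |
| $\alpha$ | speedup exponent |
| $c,\ T(c)$ | a configuration (a plan with shares) and its latency |
| $x_c$ | probability of $c$ in the fractional solution |
| $\sigma$ | set of currently selected configurations |

### A. DNN Partitioning

UE $i$ has a directed acyclic *plan graph* with a source and a sink. Its arcs are *stages* and its source-sink paths are *plans*. A stage may run consecutive layers on one processor or send an intermediate output over one link. Vertices can record the current layer and location, so a small graph describes exponentially many combinations of partition points, servers and routes. Parallel arcs describe choices of transmit power or local frequency.

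Stage $e$ uses a set $R_e\subseteq\mathcal R$ with $|R_e|\le w$. Local computation has $R_e=\emptyset$. We assume that the stages of any one plan have disjoint resource sets. This holds when data moves through the tiers of a network and uplinks and downlinks are separate resources.

Stage $e$ costs energy $E_e\ge0$, independently of the shares. This describes local computation, and time-division links on which the radio sleeps outside its slots. A plan of UE $i$ is *admissible* if its total energy is at most a budget $\bar E_i$. Every UE is assumed to have an admissible plan.

### B. DNN Execution Latency Model

With shares $f\in(0,1]^{R_e}$, stage $e$ takes time $t_e(f)>0$. We assume that this value can be computed to any prescribed relative error in polynomial time. We also assume that, for some $\alpha\ge1$,

$$t_e(g)\le t_e(f)\,\max\Big\{1,\ \max_{r\in R_e}\frac{f_r}{g_r}\Big\}^{\alpha}\qquad\text{for all }f,g. \tag{1}$$

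Equivalently, $t_e$ is non-increasing, and dividing all shares by $z\ge1$ multiplies it by at most $z^\alpha$. Different stages may have different functions.

The case $\alpha=w=1$ includes $t_e(f)=X+Y/\gamma(f)$ for every positive, increasing, concave $\gamma$. It therefore covers transmission at a rate proportional to bandwidth, and Amdahl's law. Larger $\alpha$ allows superlinear speedup. Larger $w$ allows parallel branches, or a stage limited jointly by cores, memory bandwidth and a shared power supply.

The latency of UE $i$ is $T_i(s_i,f_i)=\sum_{e\in s_i}t_e(f_i)$, where each stage reads only its own shares.

### C. Problem Formulation

The problem is

$$\mathbf P:\quad \min\ \max_{i\in\mathcal N}T_i(s_i,f_i)\quad\text{subject to}\quad \sum_{i}f_{ir}\le1\ \ \forall r,\qquad \sum_{e\in s_i}E_e\le\bar E_i\ \ \forall i.$$

Here $f_{ir}>0$ on the resources of $s_i$, and $f_{ir}=0$ elsewhere. We write $\mathrm{OPT}$ for the infimum of the objective.

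## III. Solving P: Iterative Insertion and Eviction

We first compute a fractional solution and show that a spectral condition is enough to turn a selection from it into feasible shares. The Iterative Insertion and Eviction (IIE) algorithm finds such a selection. We then treat general $\alpha$ and $w$, and finally estimation error.

### A. Structural Properties of P

A *configuration* $c$ of a UE is an admissible plan together with shares $f_{cr}\in(0,1]$ of its resources. We put $f_{cr}=0$ elsewhere and write $T(c)$ for its latency. Configurations of different UEs are regarded as distinct.

**Property 1.** *Fix $\alpha$ and $w$. For $0<\eta\le1$, in time polynomial in the input size and $1/\eta$, we can compute for each UE $i$ a set $\mathcal C_i$ of configurations and a positive probability distribution $(x_c)_{c\in\mathcal C_i}$ such that*

$$T(c)\le(1+\eta)\,\mathrm{OPT}\quad\forall c,\qquad\qquad \sum_i\sum_{c\in\mathcal C_i}x_cf_{cr}\le1\quad\forall r. \tag{2}$$

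*Proof.* See Appendix A. ∎

For a stage $e$ of $c$ and $r\in R_e$, define

$$\tau_{cr}=\frac{t_e(f_c)}{w\,T(c)},$$

and put $\tau_{cr}=0$ on unused resources. Then $\sum_r\tau_{cr}\le1$.

From here through Section III-D, let $\alpha=w=1$. Put $\lambda=1+\eta$, and choose nonnegative rational vectors $v_c\in\mathbb R^d$ with

$$\tau_{cr}f_{cr}\le v_{cr}^2\le\lambda\,\tau_{cr}f_{cr}. \tag{3}$$

The factor $\lambda$ only serves to avoid exact square roots. Define

$$A_i=\sum_{c\in\mathcal C_i}x_cv_cv_c^{\top},\qquad A=\sum_iA_i.$$

**Property 2.** *We have $\|v_c\|^2\le\lambda$ for all $c$, and $A\preceq\lambda I$.*

*Proof.* The first claim follows from $f_{cr}\le1$. For any $u\in\mathbb R^d$, Cauchy–Schwarz gives

$$\langle v_c,u\rangle^2\le\lambda\Big(\sum_r\tau_{cr}\Big)\Big(\sum_rf_{cr}u_r^2\Big)\le\lambda\sum_rf_{cr}u_r^2.$$

Multiply by $x_c$, sum over $c$, and use (2). ∎

For a parameter $\theta>0$, let $K(b,c)=\langle v_b,v_c\rangle/\theta$ for $b\ne c$, and let $K(c,c)=0$. For a set $\sigma$ of configurations, $K_\sigma$ is the principal submatrix on $\sigma$. We write $K_{\sigma c}$ for the column $(K(b,c))_{b\in\sigma}$ and $K_{c\sigma}$ for its transpose.

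**Property 3.** *Let $\sigma$ contain one configuration of each UE, and let $y>0$ satisfy $K_\sigma y\le y$. On each resource $r$ that $c\in\sigma$ uses, give it the share*

$$g_{cr}=\frac{v_{cr}y_c}{\sum_{b\in\sigma}v_{br}y_b}. \tag{4}$$

*These shares are feasible, and with them the plan of $c$ has latency at most $(1+\theta)T(c)$.*

*Proof.* The shares are positive and sum to 1 on each used resource. By (4),

$$\frac{f_{cr}}{g_{cr}}=f_{cr}+\frac{f_{cr}}{v_{cr}y_c}\sum_{b\ne c}v_{br}y_b. \tag{5}$$

The first term is at most 1, and $\tau_{cr}f_{cr}/v_{cr}\le v_{cr}$ by (3). By (1), the new latency divided by $T(c)$ is therefore at most

$$1+\sum_r\tau_{cr}\max\Big\{0,\frac{f_{cr}}{g_{cr}}-1\Big\}\le1+\frac1{y_c}\sum_{b\ne c}\langle v_c,v_b\rangle y_b\le1+\theta.\qquad∎$$

Property 3 does not require the selected demands $\sum_{c\in\sigma}f_{cr}$ to be bounded. A UE can tolerate a crowded resource on which it spends little of its time. This is how we avoid the logarithmic loss of rounding the loads.

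### B. The Iterative Insertion and Eviction Algorithm

A *state* is a set $\sigma$ with at most one configuration per UE such that $I-K_\sigma$ is positive definite. Subsets of states are states. UEs with no configuration in $\sigma$ are *waiting*.

Since $K_\sigma$ is nonnegative, the Perron–Frobenius theorem shows that its spectral radius is below 1. Hence $(I-K_\sigma)^{-1}=\sum_{m\ge0}K_\sigma^m$ is entrywise nonnegative.

Let $D(\sigma)=\det(I-K_\sigma)$, with $D(\emptyset)=1$. Hadamard's inequality gives $0<D(\sigma)\le1$. For a configuration $c$ of a waiting UE, put

$$q(\sigma,c)=K_{c\sigma}(I-K_\sigma)^{-1}K_{\sigma c}.$$

By the Schur complement, $\sigma+c$ is a state exactly when $q(\sigma,c)<1$, and

$$D(\sigma+c)=(1-q(\sigma,c))\,D(\sigma). \tag{6}$$

The algorithm tries to insert one UE at a time. When an attempt fails, it evicts a chain of UEs in which each shares a resource with the previous one.

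**Algorithm 1: Iterative Insertion and Eviction (IIE)**

1. Compute $x$ by Property 1 and $v$ by (3). Set $\theta\leftarrow3\lambda^2$ and $\sigma\leftarrow\emptyset$.
2. While some UE is waiting:
   - (a) Let $j$ be the waiting UE of least index. Draw $c\in\mathcal C_j$ with probability $x_c$.
   - (b) With probability $\max\{0,1-q(\sigma,c)\}$, add $c$ to $\sigma$ and end this iteration.
   - (c) Otherwise $j$ keeps waiting. Set $a\leftarrow c$ and repeat the following.
     - Compute $z\leftarrow(I-K_\sigma)^{-1}K_{\sigma c}$.
     - Choose at random either "stop", with weight $K(a,c)$, or some $b\in\sigma$, with weight $K(a,b)z_b$.
     - On "stop", end this iteration. Otherwise set $\sigma\leftarrow\sigma-b$ and $a\leftarrow b$.
3. Set $y\leftarrow(I-K_\sigma)^{-1}\mathbf 1$. Return the plans in $\sigma$ with the shares (4).

### C. Approximation Analysis

**Theorem 1.** *Let $\alpha=w=1$, $0<\epsilon\le1$ and $\eta=\epsilon/22$. Every output of Algorithm 1 is feasible for $\mathbf P$ and has maximum latency at most $(4+\epsilon)\,\mathrm{OPT}$.*

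*Proof.* All selected plans are admissible. We have $y\ge\mathbf 1$ and $K_\sigma y=y-\mathbf 1\le y$. By Properties 1 and 3, the shares are feasible and the ratio is at most

$$\big(1+3(1+\eta)^2\big)(1+\eta)\le4+22\eta.\qquad∎$$

### D. Complexity Analysis

The number of waiting UEs can increase, so termination needs an argument. We use the following criterion, in the spirit of [21].

Consider a Markov chain $P$ on finitely many partial selections. It starts at $\emptyset$ and stops when the waiting set $W(\sigma)$ is empty.

**Proposition 1.** *Let $\pi$ be a positive weight function with $\pi(\emptyset)=1$ and $\sum_{\sigma:W(\sigma)=W}\pi(\sigma)\le1$ for every $W$. Suppose there are numbers $\chi(W,W')\ge0$, $\psi\ge1$ and $\rho<1$ such that, for every $W\ne\emptyset$ and every $\sigma'$,*

$$\sum_{\sigma:W(\sigma)=W}\pi(\sigma)P(\sigma,\sigma')\le\chi(W,W(\sigma'))\,\pi(\sigma'), \tag{7}$$

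$$\sum_{W'}\chi(W,W')\,\psi^{|W'|-|W|}\le\rho. \tag{8}$$

*Then the chain makes at least $t$ steps with probability at most $\psi^n\rho^t$.*

*Proof.* Let $P_t(\sigma)$ be the probability that the chain makes at least $t$ steps and is at $\sigma$ after step $t$. Let $m_t(W)$ be the maximum of $P_t(\sigma)/\pi(\sigma)$ over selections with waiting set $W$, or 0 if there are none. By (7),

$$m_{t+1}(W')\le\sum_{W\ne\emptyset}m_t(W)\chi(W,W').$$

By (8), the quantity $\Phi_t=\sum_Wm_t(W)\psi^{|W|}$ satisfies $\Phi_{t+1}\le\rho\Phi_t$. Also $\Phi_0=\psi^n$. Finally, $\sum_\sigma P_t(\sigma)\le\sum_Wm_t(W)\le\Phi_t$. ∎

The eviction weights are chosen so that their normalizing factors cancel along the chain.

**Proposition 2.** *Step 2(c) is well defined. Given the state $\sigma$ and the drawn configuration $c$, the probability that the iteration evicts exactly $b_1,\dots,b_\ell$, in this order, is at most*

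$$K(c,b_1)K(b_1,b_2)\cdots K(b_\ell,c)\,\frac{D(\sigma-b_1-\dots-b_\ell)}{D(\sigma)}.$$

*Every failed insertion evicts at least one UE.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *In the setting of Theorem 1, Algorithm 1 makes at least $t$ iterations with probability at most $3^n(1+\eta)^{-t}$. It makes $O(n/\epsilon)$ iterations in expectation, and its expected running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* See Appendix C. ∎

Under Amdahl's law, the ratio approaches 1 when no UE needs a large part of any resource.

**Proposition 3.** *Suppose $w=1$ and every stage with a shared resource has $t_e(f)=X_e+Y_e/f$, with given $X_e\ge0$ and $Y_e>0$. For $0<\delta\le1$, let $\mathrm{OPT}_\delta$ be the optimum when all shares are restricted to at most $\delta$. A solution of $\mathbf P$ with value at most $((1+\sqrt\delta)^2+\epsilon)\,\mathrm{OPT}_\delta$ can be found in expected polynomial time.*

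*Proof.* See Appendix C. ∎

### E. Extending Algorithm 1 to General $\alpha$ and $w$

The spectral radius controls the average slowdown of a UE. For general $\alpha$ and $w$ we need higher moments. We obtain them by keeping $\sigma$ as a list and giving earlier entries priority. A UE is then affected only by those before it, so an insertion at the end harms nobody.

Put

$$p=\alpha+\ln w,\qquad k=\lceil p\rceil,\qquad \theta=4\cdot8^k,\qquad \mu=\frac{\ln(1+k)}k.$$

**Algorithm 2: Iterative Insertion and Eviction with Priorities (IIE-P)**

1. Compute $x$ by Property 1 with $\eta=1/2$. Let $\sigma$ be the empty list.
2. While some UE is waiting:
   - (a) Let $j$ be the waiting UE of least index. Draw $c\in\mathcal C_j$ with probability $x_c$.
   - (b) Set $Q_r\leftarrow\tau_{cr}\prod_{b\in\sigma}(1+kf_{br})$ for each $r$. If $\sum_rQ_r\le\theta$, append $c$ to $\sigma$.
   - (c) Otherwise $j$ keeps waiting. Draw $r$ with probability proportional to $Q_r$. Evict each $b\in\sigma$ independently with probability $kf_{br}/(1+kf_{br})$.
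3. Let $L_{cr}$ be the sum of $f_{br}$ over the entries $b$ before $c$. Return the plans in $\sigma$ with the shares
$$g_{cr}=\exp(-\mu L_{cr})-\exp\big(-\mu(L_{cr}+f_{cr})\big).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all fixed $\alpha\ge1$ and $w\ge1$, Algorithm 2 runs in expected polynomial time and returns a feasible solution of $\mathbf P$ with maximum latency at most*

$$\Big(\frac{Cp}{\ln(1+p)}\Big)^{\alpha}\mathrm{OPT},\qquad p=\alpha+\ln w.$$

*Its expected number of iterations is $O(n)$.*

*Proof.* See Appendix D. ∎

### F. Performance Analysis with Estimation Error and Discrete Units

Measured latencies need not satisfy (1) exactly, and resources are often allocated in units. The estimation part of the next result is the argument of [1, Theorem 4].

**Theorem 4.** *Let $0\le\zeta<1$ and $0<\xi<1$. Suppose the model $t_e$ satisfies (1), and the actual latencies satisfy $(1-\zeta)t_e^A\le t_e\le(1+\zeta)t_e^A$. Suppose each resource $r$ consists of $\beta_r\ge n/\xi$ indivisible units. Then a $\Gamma$-approximate solution for the model yields an integral allocation whose ratio for the actual latencies is at most*

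$$\Gamma\,\frac{1+\zeta}{1-\zeta}\,(1-\xi)^{-\alpha}.$$

*Proof.* Replace each share $g_{ir}$ by $\lceil(\beta_r-n)g_{ir}\rceil$ units. This uses at most $\beta_r$ units, and each share retains at least a fraction $1-\xi$ of its value. By (1), the actual maximum latency is at most $\Gamma(1-\xi)^{-\alpha}\mathrm{OPT}/(1-\zeta)$. The actual optimal solution is feasible for the model, so $\mathrm{OPT}$ is at most $1+\zeta$ times its actual value. ∎

## IV. Performance Limits

We evaluate the guarantees against worst-case lower bounds. These concern general plan graphs, and particular network topologies may be easier.

### A. Hardness of Approximation

**Theorem 5.**

*(a) For every $\epsilon>0$, approximating $\mathbf P$ within $2-\epsilon$ is NP-hard, even when $w=1$ and every stage has latency $1/f$.*

*(b) There is an absolute constant $c_0>0$ such that, for all fixed $\alpha\ge1$ and $w\ge1$, approximating $\mathbf P$ within $\max\{1,(c_0p/\ln(1+p))^\alpha\}$ is NP-hard, where $p=\alpha+\ln w$.*

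*(c) If each resource is one indivisible unit, deciding feasibility is NP-hard.*

*All three statements hold with explicitly listed plans and zero energy costs.*

*Proof.* See Appendix E. ∎

Part (b) matches Theorem 3 up to the constant in the base. For $w=1$, its instances have latency $1/\gamma(f)$ with the common increasing function $\gamma(f)=f^\alpha$, which is the form used in [1]. Letting $\alpha$ grow shows that monotonicity alone gives no constant ratio unless P = NP. Part (c) shows that Theorem 4 needs some assumption on the number of units.

### B. Gap of the Relaxation

Let $\Lambda=3.146\ldots$ be the root greater than 1 of $\Lambda-\ln\Lambda=2$.

**Theorem 6.** *For every $T<\Lambda$, there is an instance with $w=1$ and latencies $Y_e/f$ such that $\mathrm{OPT}\ge T$, although some distributions on configurations of latency 1 put expected load at most 1 on every resource.*

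*Proof.* See Appendix F. ∎

Thus no analysis that compares only with this relaxation can replace the 4 in Theorem 1 by a number below $\Lambda$.

## V. Conclusion

In the static divisible model of Section II, the approximation ratio for min-max DNN partitioning need not grow with the size of the network. It is governed by two parameters of a single stage: its speedup exponent and the number of resources it needs at once. We determined this dependence up to a constant in the base. For single-resource stages with at most linear speedup, we proved a ratio of $4+\epsilon$ and hardness below 2.

The exact constant remains open, as do share-dependent energy costs and online arrivals.

## Appendix A: Proof of Property 1

We use the multiplicative-weights method for fractional packing [24]. Let $\xi$ be a sufficiently small constant multiple of $\eta/\alpha$. Put $m=\lceil n/\xi\rceil$, and let $L$ bound the number of stages in a plan.

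**Discretization.** For every stage and every share vector with entries in $\{1/m,2/m,\dots,1\}$, tabulate a rational value between $t_e$ and $(1+\xi)t_e$. There are at most $m^w$ entries per stage. Until the last step, latencies refer to this table.

Let $U_0$ be the least maximum latency among grid solutions with admissible plans and loads at most $1+\xi$. Rounding up the shares of a feasible solution adds at most $n/m\le\xi$ to each load. Hence $U_0\le(1+\xi)\mathrm{OPT}$.

The value $U_0$ lies between the smallest table entry and $L$ times the largest. Starting from the smallest entry, we try targets $T$ increasing by factors of $1+\xi$. After polynomially many targets, one lies in $[U_0,(1+\xi)U_0]$.

**Pricing.** Given a probability vector $u$ on $\mathcal R$, the price of a configuration is $\sum_ru_rf_{cr}\le1$. It is additive over stages because their resource sets are disjoint.

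Round each stage latency down to a multiple of $\xi T/L$, and each stage price down to a multiple of $\xi/(nL)$. A dynamic program on the plan graph stores the least energy for each triple consisting of a vertex, a rounded latency at most $T$, and a rounded price at most 1. It finds an admissible configuration of least rounded price among those with rounded latency at most $T$.

The returned configuration has latency at most $(1+\xi)T$. If $T\ge U_0$, it exists, and its price exceeds that of the UE's configuration in the grid optimum by at most $\xi/n$. The total price over all UEs is then at most $1+2\xi$.

We abandon $T$ if some UE has no configuration or if the total price exceeds $1+2\xi$. No target $T\ge U_0$ is abandoned.

**Averaging.** Start with weight 1 on every resource and run $N=\lceil n\ln(2d)/\xi^2\rceil$ rounds. In round $t$, use the normalized weights as prices. Let $\ell_r^t\in[0,n]$ be the load of the returned configurations, and multiply the weight of $r$ by $1+\xi\ell_r^t/n$.

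If $T$ is not abandoned, comparing the final weight of $r$ with the total weight gives

$$(1+\xi)^{\sum_t\ell_r^t/n}\le d\exp\big(N\xi(1+2\xi)/n\big).$$

Since $\ln(1+\xi)\ge\xi/(1+\xi)$, the average load is at most $z=(1+\xi)(1+3\xi)$.

Take the first target that is not abandoned, so that $T\le(1+\xi)U_0$. Give each UE the empirical distribution of its $N$ configurations, and divide all shares by $z$. The expected loads are now at most 1. By (1), the true latencies are at most

$$(1+\xi)^3z^\alpha\,\mathrm{OPT}\le(1+\eta)\,\mathrm{OPT}.\qquad∎$$

## Appendix B: Proof of Proposition 2

Fix $c$. When the current state is $\sigma$ and the current pointer is $a$, the total weight in Step 2(c) is

$$h(\sigma,a)=K(a,c)+K_{a\sigma}(I-K_\sigma)^{-1}K_{\sigma c}.$$

Let $b\in\sigma$ and $\nu=\sigma-b$. The system $(I-K_\sigma)z=K_{\sigma c}$ reads

$$z_\nu=(I-K_\nu)^{-1}(K_{\nu c}+K_{\nu b}z_b),\qquad z_b=K(b,c)+K_{b\nu}z_\nu.$$

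Substitution gives $(1-q(\nu,b))z_b=h(\nu,b)$. By (6),

$$z_b=h(\sigma-b,b)\,\frac{D(\sigma-b)}{D(\sigma)}. \tag{9}$$

All weights are nonnegative. The first total is $h(\sigma,c)=q(\sigma,c)$, which is positive whenever rejection can occur. If $b$ is chosen, then $z_b>0$, so the next total is positive by (9). The step is therefore well defined. It ends because $\sigma$ shrinks, and its first choice is an eviction because $K(c,c)=0$.

Put $b_0=c$ and $\sigma_m=\sigma-b_1-\dots-b_m$. Conditional on rejection, a possible sequence $b_1,\dots,b_\ell$ followed by "stop" has probability

$$\prod_{m=1}^{\ell}\left[K(b_{m-1},b_m)\frac{h(\sigma_m,b_m)}{h(\sigma_{m-1},b_{m-1})}\frac{D(\sigma_m)}{D(\sigma_{m-1})}\right]\cdot\frac{K(b_\ell,c)}{h(\sigma_\ell,b_\ell)}.$$

This telescopes to

$$\frac{K(c,b_1)\cdots K(b_\ell,c)}{q(\sigma,c)}\cdot\frac{D(\sigma_\ell)}{D(\sigma)}.$$

Rejection has probability at most $q(\sigma,c)$, which proves the bound. ∎

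## Appendix C: Proofs of Theorem 2 and Proposition 3

We analyze Step 2 for nonnegative vectors with

$$\|v_c\|^2\le\lambda\delta,\qquad A\preceq\lambda I,\qquad \theta=\lambda^2(1+2\sqrt\delta),$$

where $0<\delta\le1$. By Property 2, the case $\delta=1$ is Algorithm 1.

Apply Proposition 1 with

$$\pi(\sigma)=D(\sigma)\prod_{b\in\sigma}x_b.$$

The normalization conditions hold because $0<D\le1$. Fix a nonempty waiting set $W$, and let $j$ be its least element.

**Insertions.** A state $\sigma'$ with waiting set $W-j$ has exactly one predecessor with waiting set $W$. It is $\sigma=\sigma'-c$, where $c$ is the configuration of $j$. By (6),

$$\pi(\sigma)\,x_c\,(1-q(\sigma,c))=\pi(\sigma').$$

So (7) holds with $\chi(W,W-j)=1$.

**Evictions.** Let $B\subseteq\mathcal N\setminus W$ have size $\ell\ge1$, and let $\sigma'$ have waiting set $W\cup B$. A transition into $\sigma'$ is specified by $c\in\mathcal C_j$, an ordering $i_1,\dots,i_\ell$ of $B$, and configurations $b_m\in\mathcal C_{i_m}$. These data determine the predecessor $\sigma$. By Proposition 2, the transition contributes at most

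$$\pi(\sigma')\,x_cx_{b_1}\cdots x_{b_\ell}\,K(c,b_1)\cdots K(b_\ell,c)$$

to the left side of (7). These terms are nonnegative, so we may sum over all configurations, including those for which $\sigma$ is not a state. Hence (7) holds with

$$\chi(W,W\cup B)=\theta^{-\ell-1}\sum_{(i_1,\dots,i_\ell)}\operatorname{tr}(A_jA_{i_1}\cdots A_{i_\ell}),$$

where the sum is over orderings of $B$. All other values of $\chi$ are zero.

Every $A_i$ is entrywise nonnegative, so every trace of this form is nonnegative. Extending the sum to all of $\mathcal N^\ell$ gives

$$\sum_{|B|=\ell}\chi(W,W\cup B)\le\frac{\operatorname{tr}(A_jA^\ell)}{\theta^{\ell+1}}\le\frac{\lambda\delta}{\theta}\Big(\frac\lambda\theta\Big)^{\ell}.$$

The last inequality uses $A_j\succeq0$, $\operatorname{tr}A_j\le\lambda\delta$ and $A^\ell\preceq\lambda^\ell I$.

**Contraction.** Choose

$$\psi=\frac{\theta}{\lambda(1+\sqrt\delta)}\in[1,3].$$

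The left side of (8) is at most

$$\frac1\psi+\frac{\lambda\delta}\theta\sum_{\ell\ge1}(1+\sqrt\delta)^{-\ell}=\frac{\lambda(1+2\sqrt\delta)}{\theta}=\frac1\lambda.$$

Proposition 1 gives the tail bound $3^n(1+\eta)^{-t}$, and hence $O(n/\eta)$ expected iterations.

Over the whole run there are no more evictions than insertions. Each iteration and each eviction requires $O(1)$ rational linear systems of order at most $n$. Their solutions have polynomial bit length, and rational probabilities can be sampled exactly in expected polynomial time. This proves Theorem 2. ∎

**Proof of Proposition 3.** Run Appendix A with the grid $\{\delta/m,2\delta/m,\dots,\delta\}$. It gives (2) with $\mathrm{OPT}_\delta$ in place of $\mathrm{OPT}$, and with all $f_{cr}\le\delta$.

Let $V(c)=\sum_eY_e/f_{cr}$, summed over the shared stages of $c$, where $R_e=\{r\}$. Redefine $\tau_{cr}=Y_e/(f_{cr}V(c))$ on these resources, and choose $v_c$ by (3). The proof of Property 2 gives $\|v_c\|^2\le\lambda\delta$ and $A\preceq\lambda I$. The analysis above therefore applies with $\theta=\lambda^2(1+2\sqrt\delta)$. We may first increase $\delta$ slightly to make $\theta$ rational.

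By (5), the returned shares satisfy

$$\sum_r\tau_{cr}\frac{f_{cr}}{g_{cr}}\le\delta+\theta.$$

The latency of the plan of $c$ is thus at most

$$T(c)-V(c)+(\delta+\theta)V(c)\le\lambda^2(1+\sqrt\delta)^2\,T(c).$$

Take $\eta$ to be a sufficiently small constant multiple of $\epsilon$. ∎

## Appendix D: Proof of Theorem 3

**Termination.** The transitions of Algorithm 2 do not depend on the order of the list, so the underlying sets form a Markov chain. Apply Proposition 1 with $\pi(\sigma)=\prod_{b\in\sigma}x_b$ and $\psi=2$. Insertions satisfy (7) with $\chi(W,W-j)=1$.

Suppose $c$ is rejected, so that $\sum_rQ_r>\theta$. A given subset $\nu\subseteq\sigma$, possibly empty, is the evicted set with probability

$$\frac{\sum_r\tau_{cr}\prod_{b\in\nu}kf_{br}}{\sum_rQ_r}\le\frac1\theta\sum_r\tau_{cr}\prod_{b\in\nu}kf_{br}.$$

Put $\bar f_{ir}=\sum_{b\in\mathcal C_i}x_bf_{br}$. Summing over the configurations of the evicted UEs shows that, for $B\subseteq\mathcal N\setminus W$, (7) holds with

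$$\chi(W,W\cup B)=\frac1\theta\sum_{c\in\mathcal C_j}x_c\sum_r\tau_{cr}\prod_{i\in B}k\bar f_{ir}.$$

By (2),

$$\sum_B2^{|B|}\chi(W,W\cup B)\le\frac1\theta\max_r\prod_i(1+2k\bar f_{ir})\le\frac{\exp(2k)}{4\cdot8^k}\le\frac14.$$

Thus (8) holds with $\rho=3/4$, and the expected number of iterations is $O(n)$. Each takes expected polynomial time.

**Feasibility.** All plans are admissible. The shares of each resource telescope along the list, so their sum is at most 1.

**Latency.** Fix $c$ in the final list. Every entry before $c$ was present when $c$ was last accepted. Since $1+kf\ge(1+k)^f$ for $f\in[0,1]$, the acceptance test implies

$$\sum_r\tau_{cr}(1+k)^{L_{cr}}\le\theta. \tag{10}$$

As $\mu f_{cr}\le1$, we have $1-\exp(-\mu f_{cr})\ge\mu f_{cr}/2$. On every resource used by $c$, it follows that

$$\frac{f_{cr}}{g_{cr}}\le\frac2\mu\exp(\mu L_{cr})=\frac2\mu(1+k)^{L_{cr}/k}.$$

For a stage $e$ of $c$, let $z_e=\max\{1,\max_{r\in R_e}f_{cr}/g_{cr}\}$. Then

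$$z_e^k\le\Big(\frac2\mu\Big)^k\Big(1+\sum_{r\in R_e}(1+k)^{L_{cr}}\Big).$$

Averaging with the weights $t_e(f_c)/T(c)$ and using (10) gives

$$\sum_e\frac{t_e(f_c)}{T(c)}z_e^k\le\Big(\frac2\mu\Big)^k(1+w\theta)\le5w\Big(\frac{16}\mu\Big)^k.$$

Now $\alpha\le k$ and $w^{1/k}\le3$. By (1) and Jensen's inequality, the final latency divided by $T(c)$ is at most

$$\sum_e\frac{t_e(f_c)}{T(c)}z_e^\alpha\le\Big(\frac{16(5w)^{1/k}}\mu\Big)^\alpha\le\Big(\frac{240}\mu\Big)^\alpha.$$

Finally, $1/\mu\le2p/\ln(1+p)$ and $T(c)\le\frac32\mathrm{OPT}$. Rounding the shares down to rationals, within a factor of 2, changes only $C$. ∎

## Appendix E: Proof of Theorem 5

We use the following form of label cover [25, Proposition 3.2]. An instance is a regular $h$-uniform hypergraph with a label set $\Sigma$ and a map $\phi_{J,i}:\Sigma\to[Q]$ for each edge $J$ and vertex $i\in J$. For every fixed $h\ge2$ and $\delta>0$, there is a constant $Q$ for which it is NP-hard to distinguish two cases.

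- **Yes.** For some labeling $(s_i)$, the $h$ values $\phi_{J,i}(s_i)$ agree on every edge $J$.
- **No.** For every labeling, these $h$ values are pairwise distinct on at least a fraction $1-\delta$ of the edges.

**Construction.** The UEs are the $n$ vertices. If the degree is $\Delta$, there are $n\Delta/h$ edges. Number the vertices of each edge from 1 to $h$.

Let $\Omega$ be the set of tuples $\omega=(\omega_1,\dots,\omega_w)$ of functions $\omega_u:[Q]\to[h]$. Its size is constant. Create a resource $(J,\omega,u)$ for every edge $J$, every $\omega\in\Omega$ and every $u\in[w]$.

UE $i$ has one plan for each label $s$. For every edge $J$ in which $i$ has number $m$, and every $\omega$, this plan has a stage with resource set

$$\{(J,\omega,u):\ \omega_u(\phi_{J,i}(s))=m\}.$$

The stage is omitted if this set is empty. Otherwise its latency is $\max_{r\in R_e}f_r^{-\alpha}$. Condition (1) holds, the stages of a plan are disjoint, and the construction has polynomial size.

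Every plan has exactly $\Delta|\Omega|\kappa$ stages, where $\kappa=1-(1-1/h)^w$.

**Yes case.** Use the agreeing labeling. On an edge $J$, the common projected label and $\omega_u$ determine the only UE that uses $(J,\omega,u)$. All UEs can take full shares, so $\mathrm{OPT}\le\Delta|\Omega|\kappa$.

**No case.** Fix any solution and an edge $J$ with distinct projected labels. For uniform $\omega$, let $N_u$ be the number of UEs using $(J,\omega,u)$. The variables $N_1,\dots,N_w$ are independent and distributed as $\mathrm{Bin}(h,1/h)$. Put $M=\max_uN_u$.

If $M$ UEs share one resource, convexity shows that their stages on it have total latency at least $M^{1+\alpha}$. Different pairs $(J,\omega)$ correspond to different stages. Summing over these pairs and dividing by $n$ gives

$$\mathrm{OPT}\ge(1-\delta)\frac{\Delta|\Omega|}h\,\mathbb E[M^{1+\alpha}].$$

It is therefore NP-hard to achieve any ratio below

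$$\Gamma=(1-\delta)\frac{\mathbb E[M^{1+\alpha}]}{h\kappa}. \tag{11}$$

**Part (a).** For $\alpha=w=1$, we have $h\kappa=1$ and $\mathbb E[M^2]=2-1/h$. Take $h$ large and $\delta$ small.

**Part (b).** Take $c_0=1/50$. The instances in (a) belong to every class $(\alpha,w)$, so we may assume that the claimed factor exceeds 1. In particular, $p\ge2\ln2$.

Let $h\ge2$ be the largest integer with $h\ln h\le p$. Then $h\le2p$ and $(h+1)\ln(h+1)>p$, so $h\ge p/(4\ln(1+p))$. Also $wh^{-h}\ge\exp(-\alpha)$. Hence

$$\Pr[M=h]=1-(1-h^{-h})^w\ge1-\exp(-\exp(-\alpha))\ge\tfrac12\exp(-\alpha).$$

With $\delta=1/2$ and $\kappa\le1$, (11) gives

$$\Gamma\ge\tfrac14h^\alpha\exp(-\alpha)\ge\Big(\frac h{12}\Big)^\alpha>\Big(\frac{c_0p}{\ln(1+p)}\Big)^\alpha.$$

**Part (c).** In the Yes case, the chosen plans use disjoint resources. In the No case, every choice of plans puts $h\ge2$ UEs on some resource. ∎

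## Appendix F: Proof of Theorem 6

We may assume $1<T<\Lambda$. Take a complete $m$-ary tree of height $m$, whose leaves are the resources. Each internal node is a UE. A UE at height $\ell$ has one plan per child. That plan has one stage on each of the $m^{\ell-1}$ leaves below the child, with latency $1/(m^{\ell-1}f)$.

With full shares, every plan has latency 1. Let each UE choose its child uniformly. A leaf has $m$ ancestors, each of which uses it with probability $1/m$, so every expected load is 1.

Suppose that some feasible solution has all latencies below $T$. For a node $u$ and a leaf below it, call the capacity left by the UEs in the subtree of $u$ the *residual capacity* of that leaf. Let $H(u)$ be the average reciprocal residual capacity over these leaves, with $1/0=\infty$.

Define

$$H_0=1,\qquad H_\ell=H_{\ell-1}+\frac1m\cdot\frac{H_{\ell-1}^2}{T-H_{\ell-1}}. \tag{12}$$

We show by induction that, for $1\le\ell\le m$, we have $H_{\ell-1}<T$ and $H(u)\ge H_\ell$ at every node of height $\ell$. Leaves have $H(u)=H_0$.

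Let $u$ have height $\ell$, and consider the leaves below its chosen child. Before the shares of $u$ are subtracted, their residual capacities have harmonic mean at most $1/H_{\ell-1}$. The shares of $u$ have harmonic mean greater than $1/T$. Hence $H_{\ell-1}<T$.

The harmonic mean is concave and homogeneous, and so it is superadditive. After the shares of $u$ are subtracted, the harmonic mean on these leaves is therefore at most $1/H_{\ell-1}-1/T$. Their average reciprocal is at least

$$H_{\ell-1}+\frac{H_{\ell-1}^2}{T-H_{\ell-1}}.$$

Each of the other $m-1$ children contributes at least $H_{\ell-1}$. Averaging completes the induction.

Now put $\varphi(z)=(T-z)/z^2$, which decreases on $[1,T]$. For $1\le\ell\le m-1$, let $\Delta_\ell=H_\ell-H_{\ell-1}$. By (12), $\Delta_\ell\,\varphi(H_{\ell-1})=1/m$. Since $\Delta_\ell\le T-H_{\ell-1}$, we also have $\Delta_\ell^2\le T^2/m$. Comparing the left Riemann sum with the integral gives

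$$1-\frac1m=\sum_{\ell=1}^{m-1}\Delta_\ell\,\varphi(H_{\ell-1})\le\int_1^T\varphi(z)\,dz+\varphi(1)\max_\ell\Delta_\ell\le T-1-\ln T+\frac{T^2}{\sqrt m}.$$

Because $T-\ln T<2$, this fails for large $m$. For such $m$, $\mathrm{OPT}\ge T$. ∎
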